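# SELF-LEARNING FROM A RANDOM START: THE ACCELERATED PERCEPTRON ON WELL-SEPARATED SUB-GAUSSIAN CLASSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The self-learning accelerated perceptron is studied when it starts from a sufficiently long Gaussian weight vector, which carries no information about the classes. The two classes in $\mathbb R^n$ have centres $\pm\mu$ and arbitrary $\sigma$-sub-Gaussian noise. No density, symmetry of the noise or independence of features is assumed, so false stable rules may exist. It is proved that if $|\mu|\ge C\sigma\delta^{-1}\sqrt{\ln(n/\delta)}$, then with probability at least $1-\delta$ the algorithm finds the classes up to their names, and its error is eventually at most $2\exp(-|\mu|^2/2\sigma^2)$. For a suitable initial length the classes are found in $O((n/\delta)^{2.1})$ steps. For long random starts the separation is optimal up to the logarithmic factor, and a covariance bound alone is not sufficient.

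## 1. Introduction

A linear decision rule assigns an object with feature vector $X\in\mathbb R^n$ to one of two classes according to the sign of the scalar product $(W,X)$. Let $z\in\{-1,1\}$ be the true class. When $z$ is known, a good weight vector can often be obtained by averaging the vectors $zX$. The limit $\mu=\mathbf E(zX)$ is called the *barycentric vector*.

When $z$ is unknown, Pierce's principle [9] is to put the rule's own answer in its place. This gives the self-learning *accelerated perceptron* of Zuev and Ivanov [16, 17]:
$$W_{k+1}=W_k+\operatorname{sgn}(W_k,X_k)\,X_k .\tag{1}$$
We take $\operatorname{sgn}0=0$. Procedure (1) is a simple online form of self-training with hard labels, and also of 2-means clustering with opposite centres.

Zuev [16] proposed (1) for arbitrary features, as a means of improving a rule that is already fairly good. He analysed it for a committee of independent classifiers. This leaves the general question: on what data does (1) find the classes, and how much must the initial rule know? We show that separated classes with light tails suffice, and that the initial rule need know nothing.

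## 2. Drawbacks of known convergence results

For $n$ independent classifiers, (1) stabilizes at a *stable* rule, that is, a rule reproduced by its own mean correction [16]. If all accuracies are at least $\frac12+c$, the mean correction of any stable rule with positive weights lies within $4\sqrt n\exp(-2nc^4)$ of a multiple of $\mu$. Related procedures have since been studied extensively. For our question the results known to us have three drawbacks.

1. *An informative start is required.* This is so in the analysis of Lloyd's algorithm for general sub-Gaussian mixtures by Lu and Zhou [7]. It is also so in the self-training theorem of Frei, Zou, Chen and Gu [3].
2. *Otherwise the noise must have a special form.* Convergence from an uninformative start is known for Gaussian classes [1, 8, 14, 15] and for rotation-invariant log-concave classes [11]. In these models the mean motion of the weights is confined to a plane.
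3. *General convergence theorems do not identify the limit.* They give convergence to the set of stationary points [12]. But sub-Gaussian classes can have attracting rules with error $\frac12$ at any separation, as Theorem 3 below shows. With few objects in high dimension, false fixed points defeat Lloyd's algorithm even for Gaussian classes [6].

The classes considered here can also be separated by principal components, and with fewer objects. Our subject is whether self-learning separates them by itself. The difficulty is that a random weight vector has correlation only about $n^{-1/2}$ with $\mu$, so it starts in the region where the false rules lie.

We borrow two ideas. Invariant Lipschitz hypersurfaces of order-preserving systems go back to Hirsch [4] and Takáč [13]. The Gaussian rotation in Lemma 4 is due to Maurey and Pisier [10]. The main new step is Lemma 3.

## 3. The problem of self-learning from a random start

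Put $V_k=z_kX_k$. The correction in (1) equals $\operatorname{sgn}(W_k,V_k)V_k$, so only the vectors $V_k$ matter. The algorithm does not observe them.

Let $n\ge2$ and $0<\gamma\le1/100$. Throughout,
$$\nu=n/\gamma,\qquad h=10^4\nu^{0.55},\qquad \varepsilon=h^{-2}.$$
The numerical constants have not been optimized.

**Definition 1.** *The law of a vector $V=\mu+\xi$ is called $\gamma$-concentrated at $\mu\neq0$ if for every unit vector $v$*
$$\mathbf E\big[(v,\xi)^2;\ |(v,\xi)|>\gamma|\mu|\big]\le\varepsilon\gamma^2|\mu|^2 .$$

This restricts one projection at a time. The length of the noise $\xi$ may be far larger than $|\mu|$.

Our model has the following properties:

1. there is a fixed $\mu\ne0$ such that, for every $k$, the conditional law of $V_k$ given $V_0,\dots,V_{k-1}$ is $\gamma$-concentrated at $\mu$;
2. $W_0=LG$, where $G$ is a standard Gaussian vector independent of the objects;
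3. $L\ge|\mu|\nu h/\gamma$.

Thus the noise may change with time and depend on earlier objects. Put
$$T=\lceil\gamma hL/|\mu|\rceil .$$
For the least admissible $L$ we have $T=\lceil10^8(n/\gamma)^{2.1}\rceil$.

**Definition 2.** *The error $r_k(W)$ is the probability of the event $(W,V)\le0$ when $V$ has the conditional law of $V_k$. For independent identically distributed objects we write $r(W)$.*

Since $W_0$ and $-W_0$ have the same law, the classes can be found only up to their names.

## 4. Accelerated perceptron with random initial weights

**Theorem 1.** *Under properties 1–3, with probability at least $1-60\gamma$ there is a sign $s\in\{-1,1\}$ such that*
$$r_k(sW_k)\le2\varepsilon\qquad\text{for all }k\ge T .$$

**Theorem 2.** *Let the $V_k$ be independent copies of $\mu+\xi$, where $\mathbf E e^{(v,\xi)}\le e^{\sigma^2|v|^2/2}$ for all $v$, and let*
$$|\mu|\ge3\sigma\gamma^{-1}\sqrt{\ln h}.$$
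*Then property 1 holds. Under properties 2 and 3, with probability at least $1-60\gamma$ the conclusion of Theorem 1 holds, and in addition*
$$\limsup_{k\to\infty}\Big|\frac{sW_k}{k}-\mu\Big|\le5|\mu|\,e^{-|\mu|^2/4\sigma^2},\qquad r(sW_k)\le2e^{-|\mu|^2/2\sigma^2}\ \text{ for all large }k .$$

The next theorem concerns independent identically distributed objects and the start $W_0=LG$.

**Theorem 3.** *(a) For every $n\ge2$ and $0<\gamma\le1/100$ there is a law that is $\gamma$-concentrated at its mean $\mu$, is sub-Gaussian with $\sigma=\gamma|\mu|$, and satisfies*
$$\liminf_{L\to\infty}\Pr\{r(\pm W_k)=\tfrac12\text{ for all }k\}\ge\gamma/2 .$$

*(b) Let $\sigma_n\le1$ and $\sigma_nn^{1/6}\to\infty$. There are laws in $\mathbb R^{n+1}$ with mean of length 1 and covariance at most $\sigma_n^2I$ such that, for every $\delta>0$,*
$$\lim_{n\to\infty}\liminf_{L\to\infty}\Pr\{r(\pm W_k)\ge\tfrac12-\delta\text{ for all }k\}=1 .$$

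So the failure probability in Theorem 1 has the right order. Moreover, with only a covariance bound, self-learning can fail with probability near 1 even when the separation is a power of $n$.

The plan of the proof is as follows. For a smoothed version of (1), the starting points that have not chosen a sign by time $T$ lie between two Lipschitz graphs. On a path from $W$ to $-W$ every object changes its label, and objects near the decision boundary drive the two graphs apart as time passes. This forces the graphs at time 0 almost to touch somewhere above every such path of moderate length. A Lipschitz function varies little along a random circle, so the graphs are close above most points, and a random start rarely falls between them.

## 5. The smoothed perceptron

By scaling we assume $|\mu|=1$ and write $e=\mu$. Every vector is decomposed as $x=x_ee+x_\perp$ with $x_\perp\perp e$. Put
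$$\omega=\gamma L,\qquad R=L\sqrt\nu,\qquad B=T/200 .$$
Then $\omega\ge\nu h$ and $\omega h\le T\le2\omega h$.

Define
$$q(x)=x_e-4\gamma|x_\perp|,\qquad \mathcal C=\{x:q(x)\ge0\}.$$
The function $q$ is positively homogeneous and superadditive, and $q(x)\ge-2|x|$. The set $\mathcal C$ is a closed convex cone.

In this section the sequence of objects is fixed, and hence so is the sequence of conditional laws. For $t\in[k,k+1)$, the symbols $\mathbf E_t$ and $\Pr_t$ refer to an auxiliary vector $V=e+\xi$ having the $k$-th of these laws.

**Lemma 1.** *Let $\chi$ be a function of $V$.*

*(a) If $0\le\chi\le1$, $|v|=1$ and $j\in\{1,2\}$, then $\mathbf E_t[\chi|(v,\xi)|^j]\le\gamma^j(\mathbf E_t\chi+\varepsilon)$.*

*(b) If $x\in\mathcal C$, then $\Pr_t\{(x,V)<q(x)/2\}\le2\varepsilon$.*

*(c) If $|\chi|\le1$ and $\Pr_t\{\chi<0\}\le2\varepsilon$, then $q(\mathbf E_t[\chi V])\ge\frac12\mathbf E_t|\chi|-5\varepsilon$.*

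*Proof.* Definition 1 gives $\mathbf E_t[|(v,\xi)|^j;\,|(v,\xi)|>\gamma]\le\varepsilon\gamma^j$ for $j=0,1,2$. This proves (a).

Outside an event of probability at most $2\varepsilon$ we have $|\xi_e|\le\gamma$ and $|(x_\perp,\xi)|\le\gamma|x_\perp|$. There $(x,V)\ge x_e/2-\gamma|x_\perp|\ge q(x)/2$, which proves (b).

In (c) we have $\mathbf E_t\chi\ge\mathbf E_t|\chi|-4\varepsilon$, and (a) gives $|\mathbf E_t[\chi\xi]|\le\gamma(\mathbf E_t|\chi|+\varepsilon)$. It remains to use $q(\mathbf E_t[\chi V])\ge\mathbf E_t\chi-2|\mathbf E_t[\chi\xi]|$. ∎

Fix an odd nondecreasing $C^1$ function $\tau$ with $\tau=1$ on $[\omega,\infty)$ and $\tau'\le2/\omega$. The *smoothed perceptron* is the equation
$$\dot U=F_t(U),\qquad F_t(U)=\mathbf E_t\big[\tau((U,V))\,V\big]+\frac{2\varepsilon}{\omega}\,U_e\,e,\qquad0\le t\le T.\tag{2}$$
The small linear term compensates for the tails of $\xi$. The field $F_t$ is odd and $C^1$, with bounded derivative.

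Write $\tau'$ for $\tau'((U,V))$ and put
$$\rho=\rho_t(U)=\mathbf E_t\tau'+2\varepsilon/\omega .$$
This measures the density of objects near the decision boundary. It is even in $U$. Lemma 1(a) with $\chi=\omega\tau'/2$ gives
$$\mathbf E_t[\tau'|(v,\xi)|^j]\le\gamma^j\rho\qquad(|v|=1,\ j=1,2).\tag{3}$$

The Jacobian of $F_t$ is
$$H=\rho\,ee^{\top}+eb^{\top}+be^{\top}+S,\qquad b=\mathbf E_t[\tau'\xi],\quad S=\mathbf E_t[\tau'\xi\xi^{\top}].$$
By (3), $|b|\le\gamma\rho$ and $0\preceq S\preceq\gamma^2\rho I$. Hence, for $u\perp e$,
$$\begin{aligned}(He)_e&\ge0.9\rho, & |(He)_\perp|&\le1.1\gamma\rho,\\ |(Hu)_e|&\le1.1\gamma\rho|u|, & |(Hu)_\perp|&\le\gamma^2\rho|u|.\end{aligned}\tag{4}$$

Let $\Phi_t(U)$ be the $e$-coordinate at time $T$ of the solution of (2) that passes through $U$ at time $t$. We call $\{|\Phi_t|\le B\}$ the *zone of indecision* at time $t$.

**Lemma 2.** *The sets $\{\Phi_t=\pm B\}$ are graphs $\{y+\varphi_t^\pm(y)e:\ y\perp e\}$. The functions $\varphi^\pm$ are $C^1$ in $(t,y)$ on each interval $k\le t\le k+1$, and*
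$$|\nabla\varphi_t^\pm|\le4\gamma,\qquad\varphi_t^-(-y)=-\varphi_t^+(y),\qquad0<\varphi_t^+-\varphi_t^-\le2B .$$

*Proof.* For $D\in\mathcal C$, (4) gives $(HD)_e\ge\rho D_e/2$ and $|(HD)_\perp|\le2\gamma\rho D_e$. Thus $H\mathcal C\subset\mathcal C$.

Consider the variational equation $\dot D=HD$ with initial value in $\mathcal C$. Every term of its Picard series lies in $\mathcal C$, so the $e$-coordinate of the solution is at least its initial value. This means that
$$\partial_D\Phi_t\ge D_e\qquad\text{for all }D\in\mathcal C .$$
Taking $D=e$ gives $\partial_e\Phi_t\ge1$. Taking $D=4\gamma e\pm u$, with a unit vector $u\perp e$, gives $|\partial_u\Phi_t|\le4\gamma\,\partial_e\Phi_t$. The assertions follow from the implicit function theorem and the oddness of $\Phi_t$. ∎

Let $w_t(y)=\varphi_t^+(y)-\varphi_t^-(y)$ be the width of the zone. It is even in $y$, and $|\nabla w_t|\le8\gamma$.

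**Lemma 3.** *Let $y(\theta)$, $\theta\in\mathbb R$, be a $C^1$ curve in $e^\perp$ with $y(\theta+\pi)=-y(\theta)$ and $|y'(\theta)|\le R$. Then $w_0(y(\theta))\le4\omega$ for some $\theta$.*

*Proof.* **Step 1: averaging across the zone.** Parametrize the segment of the zone above $y$ by
$$A^\lambda=A_t^\lambda(y)=y+\big((1-\lambda)\varphi_t^-(y)+\lambda\varphi_t^+(y)\big)e,\qquad0\le\lambda\le1 .$$
Define the averaged velocity, density and label by
$$g_t(y)=\int_0^1F_t(A^\lambda)_\perp\,d\lambda,\qquad\bar\rho_t(y)=\int_0^1\rho_t(A^\lambda)\,d\lambda,\qquad\psi_t(y,V)=\int_0^1\tau((A^\lambda,V))\,d\lambda .$$
Since $A_t^\lambda(-y)=-A_t^{1-\lambda}(y)$, the functions $g_t$ and $\psi_t$ are odd in $y$, and $\bar\rho_t$ is even.

For $u\perp e$ we have $\partial_uA^\lambda=u+ce$ with $|c|\le4\gamma|u|$. Therefore (4) and (3) give
$$|\partial_ug_t|\le6\gamma^2\bar\rho_t|u|,\qquad\mathbf E_t|\partial_u\psi_t|\le6\gamma\bar\rho_t|u|.\tag{5}$$
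In particular, $\dot y=g_t(y)$ defines an odd $C^1$ flow on $e^\perp$ for $0\le t\le T$.

**Step 2: the zone widens along this flow.** A solution of (2) that starts on one of the two graphs stays on it. For the upper graph this means
$$\partial_t\varphi_t^++(\nabla\varphi_t^+,F_t(A^1)_\perp)=F_t(A^1)_e .$$
So along a solution of $\dot y=g_t(y)$,
$$\frac d{dt}\varphi_t^+=F_t(A^1)_e+\big(\nabla\varphi_t^+,\ g_t-F_t(A^1)_\perp\big).$$
The same identity holds for $\varphi^-$, with $A^0$ in place of $A^1$.

Integrating (4) along the segment gives
$$F_t(A^1)_e-F_t(A^0)_e\ge0.9\,\bar\rho_tw_t,\qquad|g_t-F_t(A^\lambda)_\perp|\le1.1\gamma\,\bar\rho_tw_t\quad(0\le\lambda\le1).$$
Consequently
$$\frac{d}{dt}w_t\ge(0.9-8.8\gamma^2)\,\bar\rho_tw_t\ge\tfrac12\bar\rho_tw_t.\tag{6}$$

**Step 3: a wide zone bounds the density.** Suppose the lemma is false. Transport the curve by the flow, obtaining curves $y_t(\theta)$ with $y_t(\theta+\pi)=-y_t(\theta)$. Along each trajectory the width increases from more than $4\omega$ to $2B$. By (6),
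$$\int_0^T\bar\rho_t(y_t(\theta))\,dt\le2\ln\frac{2B}{4\omega}\le2\ln h\qquad\text{for every }\theta.\tag{7}$$
By (5) and Gronwall's inequality,
$$|\partial_\theta y_t(\theta)|\le Rh^{12\gamma^2}.\tag{8}$$

**Step 4: the labels must change along the curve.** Say that a time $t$ is of the *first kind* if $\mathbf E_t|\psi_t(y_t(0),V)|\ge\frac12$, and of the *second kind* otherwise. We bound the measure of each set of times.

At a time of the first kind, the oddness of $\psi_t$ together with (5) and (8) gives
$$1\le\mathbf E_t\big|\psi_t(y_t(\pi),V)-\psi_t(y_t(0),V)\big|\le6\gamma Rh^{12\gamma^2}\int_0^\pi\bar\rho_t(y_t(\theta))\,d\theta .$$
Integrate over these times and use (7). Their measure is at most $12\pi\gamma R\,h^{12\gamma^2}\ln h$. Here $\gamma R=\omega\sqrt\nu$ and
$$h^{12\gamma^2}\ln h\le5h^{0.09}\le12\nu^{0.05}.$$
So the measure is at most $500\,\omega\nu^{0.55}\le T/20$.

At a time of the second kind, consider the segment above $y_t(0)$. By Markov's inequality, the event
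$$|\psi_t(y_t(0),V)|\le\tfrac34,\qquad V_e\ge\tfrac12$$
has probability at least $\frac13-\varepsilon\ge0.3$. On this event $(A^\lambda,V)$ runs through an interval of length $w_tV_e\ge2\omega$. The function $\lambda\mapsto\tau((A^\lambda,V))$ therefore takes one of the values $\pm1$, while its mean has modulus at most $\frac34$. Its variation is thus at least $\frac14$. Taking expectations and using (3),
$$\frac{0.3}{4}\le w_t\int_0^1\mathbf E_t\big[\tau'((A^\lambda,V))\,|V_e|\big]\,d\lambda\le(1+\gamma)\,\bar\rho_tw_t .$$
By (6), the width $w_t(y_t(0))$ grows at rate at least $1/30$ at such times. It never decreases and never exceeds $2B$. So the times of the second kind have measure at most $60B=0.3\,T$.

The two sets cover $[0,T]$ but have total measure at most $0.35\,T$, a contradiction. ∎

**Lemma 4.** *With probability at least $1-46\gamma$ over the choice of $W_0$, we have $|(W_0)_\perp|\le R$, and $(W_0)_e$ lies outside the interval*
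$$\big[\varphi_0^-((W_0)_\perp)-40\omega,\ \ \varphi_0^+((W_0)_\perp)+40\omega\big].$$

*Proof.* Let $G'$ be an independent copy of $G_\perp$, and put
$$y(\theta)=L(G_\perp\cos\theta+G'\sin\theta).$$
Then $y(0)=(W_0)_\perp$. For each $\theta$, the vectors $y(\theta)$ and $y'(\theta)$ are independent and have the law of $LG_\perp$. Hence the variation
$$\Omega=\int_0^\pi\big|(\nabla w_0(y(\theta)),\,y'(\theta))\big|\,d\theta$$
satisfies $\mathbf E\Omega\le8\pi\gamma L=8\pi\omega$.

By Markov's inequality, $|G_\perp|^2+|G'|^2\le\nu$ except with probability at most $2\gamma$. When this holds, $|y|\le R$ and $|y'|\le R$. Since $w_0(y(\theta))$ has period $\pi$, Lemma 3 then gives $w_0(y(0))\le4\omega+\Omega$. So the interval in the statement has length at most $84\omega+\Omega$.

The variable $(W_0)_e$ is independent of $G_\perp$ and $G'$, and its density is at most $0.4/L$. The total exceptional probability is therefore at most $2\gamma+0.4(84+8\pi)\gamma\le46\gamma$. ∎

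## 6. Proofs of the theorems

**Proof of Theorem 1.** Let
$$M_k=\mathbf E_k[\operatorname{sgn}(W_k,V)\,V].$$
Since $W_0$ is independent of the objects, this is the conditional mean of the $k$-th correction given $W_0,V_0,\dots,V_{k-1}$. Thus
$$N_k=W_k-W_0-\sum_{j<k}M_j$$
is a martingale. Lemma 1(a) gives $|M_k|\le2$, $|(M_k)_\perp|\le2\gamma$ and $\mathbf E_k|V|^2\le2n$.

We use Chow's inequality [2]. It states that for a nonnegative submartingale $Y_k$ with $Y_0=0$, and nonincreasing numbers $c_k>0$,
$$\Pr\{c_kY_k\ge1\text{ for some }k\}\le\sum_{k\ge1}c_k\,\mathbf E(Y_k-Y_{k-1}).$$
Applied to $|N_k|^2$, it shows that
$$|N_k|\le\omega\max(1,k/T)\qquad\text{for all }k,\tag{9}$$
except with probability at most $4nT/\omega^2\le8\gamma$.

Lemma 4 applies for every fixed sequence of objects. So its conclusion and (9) hold together with probability at least $1-60\gamma$. We argue deterministically on this event. By symmetry we may assume
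$$(W_0)_e\ge\varphi_0^+((W_0)_\perp)+40\omega ,$$
and we prove the assertion with $s=1$.

*Up to time $T$.* Let $U_t$ be the solution of (2) that starts on the upper graph above $(W_0)_\perp$. Then $(U_T)_e=B$. The $e$-coordinate of $U_t$ satisfies
$$\dot U_e=a(t)+(2\varepsilon/\omega)U_e,\qquad|a(t)|\le2 .$$
Solving backwards from $T$ gives $|(U_t)_e|\le B+2T\le3T$.

Put
$$D_t=W_0+\int_0^tM_{\lfloor t'\rfloor}\,dt'-U_t .$$
Then $q(D_0)\ge40\omega$. Consider a time $t\in[k,k+1)$, $k<T$, at which $q(D_t)\ge5\omega$. Since
$$W_k-U_t=D_t+N_k-(t-k)M_k,$$
we have $q(W_k-U_t)\ge5\omega-2(\omega+2)\ge2\omega$. By Lemma 1(b), the inequality $(W_k,V)\ge(U_t,V)+\omega$ holds outside a set of $\Pr_t$-probability at most $2\varepsilon$. Whenever it holds,
$$\chi:=\tfrac12\big(\operatorname{sgn}(W_k,V)-\tau((U_t,V))\big)\ge0 ,$$
because either $(W_k,V)>0$ or $(U_t,V)\le-\omega$.

Now $\dot D_t=2\mathbf E_t[\chi V]-(2\varepsilon/\omega)(U_t)_e\,e$. So Lemma 1(c) gives
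$$q(\dot D_t)\ge-10\varepsilon-6\varepsilon T/\omega .$$
By superadditivity, as long as $q(D_t)\ge5\omega$, its total decrease is at most
$$10\varepsilon T+6\varepsilon T^2/\omega\le25\omega .$$
By continuity, $q(D_t)\ge15\omega$ on all of $[0,T]$. Therefore $q(W_T-U_T)=q(D_T+N_T)>0$, and so $(W_T)_e\ge B=T/200$.

On the other hand,
$$4\gamma|(W_T)_\perp|\le4\gamma(R+2\gamma T+\omega)\le T\Big(\frac{4\sqrt\nu}{h}+8\gamma^2+\frac1h\Big)\le\frac T{400}.$$
Hence $q(W_T)\ge T/400$.

*After time $T$.* If $q(W_j)>0$, then $r_j(W_j)\le2\varepsilon$ by Lemma 1(b), and $q(M_j)\ge\frac13$ by Lemma 1(c). Suppose that $q(W_j)>0$ for $T\le j<k$. Then (9) gives
$$q(W_k)\ge\frac T{400}+\frac{k-T}3-2|N_k-N_T|\ge\frac k{400}-\frac{4k}h>0 .$$
By induction $q(W_k)>0$, and hence $r_k(W_k)\le2\varepsilon$, for every $k\ge T$. ∎

**Proof of Theorem 2.** Again let $|\mu|=1$, so that $\sigma\le1/900$. For a unit vector $v$, integrating the tail bound $\Pr\{|(v,\xi)|>x\}\le2e^{-x^2/2\sigma^2}$ gives
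$$\mathbf E[(v,\xi)^2;\,|(v,\xi)|>\gamma]\le(2\gamma^2+4\sigma^2)e^{-\gamma^2/2\sigma^2}\le3\gamma^2h^{-4.5}\le\varepsilon\gamma^2 .$$
This is property 1.

Work on the event of Theorem 1, with $s=1$ by symmetry. The martingale law of large numbers gives $N_k/k\to0$ almost surely. By the Cauchy–Schwarz inequality,
$$|M_k-e|\le2\sqrt{(1+\sigma^2)\,r(W_k)}\le3\sqrt{r(W_k)} .$$

Suppose that $r(W_k)\le a<\frac1{10}$ for all large $k$. Then $\limsup|W_k/k-e|\le3\sqrt a$. For large $k$ the angle $\alpha_k$ between $W_k$ and $e$ is therefore acute, with $\sin^2\alpha_k\le10a$. The one-sided sub-Gaussian bound now gives
$$r(W_k)\le\exp\Big(-\frac{1-10a}{2\sigma^2}\Big)\qquad\text{for all large }k .$$

We may start with $a=2\varepsilon$. One application of this argument allows $a=e^{-1/(3\sigma^2)}$, and a second allows $a=2e^{-1/(2\sigma^2)}$. For the last value, $3\sqrt a\le5e^{-1/(4\sigma^2)}$. ∎

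**Proof of Theorem 3.** (a) Take $V=e\pm\gamma u$, where $e,u$ are orthonormal and the sign is fair. The required tail conditions are immediate.

As long as $\gamma|(W_k,u)|>|(W_k,e)|$, both $W_k$ and $-W_k$ have error $\frac12$. At each such step $|(W_k,u)|$ grows by $\gamma$, and $(W_k,e)$ makes a step of a simple symmetric random walk $S_k$. So this situation lasts forever if
$$L\big(\gamma|(G,u)|-|(G,e)|\big)>\sup_k\big(|S_k|-\gamma^2k\big).$$
The right side is almost surely finite and does not depend on $L$. As $L\to\infty$, the probability of this inequality tends to $\frac2\pi\arctan\gamma\ge\gamma/2$.

(b) Write $\sigma=\sigma_n$. Let $e,u_1,\dots,u_n$ be orthonormal, and take $V=e\pm\sigma\sqrt n\,u_i$ with a uniform index $i$ and a fair sign. The covariance is at most $\sigma^2I$. Put
$$\Lambda=(\sigma^3\sqrt n)^{1/2},\qquad J=\{i:\ \sigma\sqrt n\,|(G,u_i)|\le2\Lambda\}.$$
Then $\Lambda\to\infty$ and $\mathbf E|J|/n\le2\sigma^2/\Lambda$. So, with probability tending to 1,
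$$|J|/n\le\sigma^2/\sqrt\Lambda\qquad\text{and}\qquad|(G,e)|\le\Lambda .$$
Fix such a $G$, with $n$ so large that $\Lambda>1$.

Consider the condition
$$\sigma\sqrt n\,|(W_k,u_i)|>|(W_k,e)|\qquad\text{for all }i\notin J.\tag{10}$$
It implies $r(\pm W_k)\ge\frac12(1-|J|/n)$.

Let $c_i(k)$ count the objects before time $k$ with index $i$, and let $c_J(k)$ count those with index in $J$. If (10) has held before time $k$, then for $i\notin J$
$$\sigma\sqrt n\,|(W_k,u_i)|>2\Lambda L+\sigma^2n\,c_i(k),\qquad|(W_k,e)|\le\Lambda L+c_J(k)+|S_k| .$$
Here $S_k$ is the sum of the fair signs of the objects with index outside $J$, each multiplied by the corresponding $\operatorname{sgn}(G,u_i)$.

Since $|J|/n<\sigma^2$, the strong law of large numbers shows that
$$\sup_k\max_{i\notin J}\big(c_J(k)+|S_k|-\sigma^2n\,c_i(k)\big)$$
is almost surely finite. It does not depend on $L$. When $\Lambda L$ exceeds it, (10) holds for all $k$ by induction. Let $L\to\infty$ and then $n\to\infty$. ∎

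**Remark.** Theorem 2 allows arbitrary class probabilities when the centres are $\pm\mu$. For equally likely classes, subtracting the overall mean puts the centres in this position.

Theorem 1 also extends to independent identically distributed objects with overall mean zero and unequal class probabilities $\pi_1,\pi_2$. Multiply class $i$ by $2\pi_i$ and give the two classes equal probabilities. This makes their centres opposite and leaves every mean correction unchanged. If the modified law is $\gamma$-concentrated, the proof applies to it. The original law enters only through the variance bound behind (9), which grows by a factor of at most $1/(2\min\pi_i)$. So Theorem 1 holds with the lower bound on $L$ increased by this factor, and with error $4\varepsilon$.

## 7. Accelerated perceptron in a committee of dependent classifiers

Let the features be the votes $y_1,\dots,y_n\in\{-1,1\}$ of $n$ classifiers on independent identically distributed objects. Put $p_i=\Pr\{y_i=z\}$, so that $\mu=(2p_1-1,\dots,2p_n-1)$.

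**Theorem 4.** *Suppose the classifiers can be divided into $d$ groups so that the variables $zy_i$ are independent within each group. Dependence between groups is arbitrary. If*
$$\sum_{i=1}^n(2p_i-1)^2\ge9d\,\gamma^{-2}\ln h ,$$
*then under properties 2 and 3 the conclusions of Theorem 2 hold with $\sigma^2=d$. If also all $p_i\ge\frac12$, then on the same event $s$ equals the sign of the sum of the coordinates of $W_k$ for all large $k$.*

*Proof.* We split into independent groups, as in [5]. Let $v^{(j)}$ be the restriction of $v$ to the $j$-th group. Hölder's inequality and Hoeffding's lemma give
$$\mathbf Ee^{(v,\xi)}\le\prod_{j=1}^d\big(\mathbf Ee^{d(v^{(j)},\xi)}\big)^{1/d}\le e^{d|v|^2/2}.$$
So Theorem 2 applies.

If all $p_i\ge\frac12$, the coordinates of $\mu$ sum to at least $|\mu|$. The upper limit of the distance between this sum and the coordinate sum of $sW_k/k$ is at most $5\sqrt n\,|\mu|e^{-|\mu|^2/4d}$, which is less than $|\mu|$. Hence the latter sum is eventually positive. ∎

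For fixed $\gamma$ and accuracies $p_i\ge\frac12+c$, it is thus enough that $c$ exceed a constant multiple of $\sqrt{d\ln n/n}$. For $d=1$ the limiting error bound is twice the bound $\exp(-|\mu|^2/2)$ for the barycentric rule learned with a teacher [16, 17].

Together these theorems show that, for well-separated classes with light tails, self-learning needs neither independent features nor an informed initial rule. False stable rules may be present, but a long random initial vector seldom leads to one. We do not know whether the logarithmic factor in Theorem 2 is necessary, or whether, for general sub-Gaussian noise, the initial vector may be short.

## References

[1] Chaudhuri K., Dasgupta S., Vattani A., Learning mixtures of Gaussians using the k-means algorithm, arXiv:0912.0086.

[2] Chow Y.S., A martingale inequality and the law of large numbers, Proc. Amer. Math. Soc., 11 (1960) 107–111.

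[3] Frei S., Zou D., Chen Z., Gu Q., Self-training converts weak learners to strong learners in mixture models, arXiv:2106.13805.

[4] Hirsch M.W., Systems of differential equations which are competitive or cooperative: III. Competing species, Nonlinearity, 1 (1988) 51–71.

[5] Janson S., Large deviations for sums of partly dependent random variables, Random Structures and Algorithms, 24 (2004) 234–248.

[6] Lederman R.R., Silva-Sánchez D., Chen Z., Mordant G., Balanov A., Bendory T., The catastrophic failure of the k-means algorithm in high dimensions, and how Hartigan's algorithm avoids it, arXiv:2602.09936.

[7] Lu Y., Zhou H.H., Statistical and computational guarantees of Lloyd's algorithm and its variants, arXiv:1612.02099.

[8] Oymak S., Gulcu T.C., Statistical and algorithmic insights for semi-supervised learning with self-training, arXiv:2006.11006.

[9] Pierce W.H., Failure-Tolerant Computer Design, Academic Press, New York, 1965.

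[10] Pisier G., Probabilistic methods in the geometry of Banach spaces, Lecture Notes in Mathematics, 1206 (1986) 167–241.

[11] Qian W., Zhang Y., Chen Y., Global convergence of least squares EM for demixing two log-concave densities, arXiv:1906.06776.

[12] So G., Mahajan G., Dasgupta S., Convergence of online k-means, arXiv:2202.10640.

[13] Takáč P., Convergence to equilibrium on invariant d-hypersurfaces for strongly increasing discrete-time semigroups, J. Math. Anal. Appl., 148 (1990) 223–244.

[14] Wu Y., Zhou H.H., Randomly initialized EM algorithm for two-component Gaussian mixture achieves near optimality in $O(\sqrt n)$ iterations, arXiv:1908.10935.

[15] Xu J., Hsu D., Maleki A., Global analysis of Expectation Maximization for mixtures of two Gaussians, arXiv:1608.07630.

[16] Zuev Yu.A., "Accelerated perceptron": a self-learning linear decision algorithm.

[17] Zuev Yu.A., Ivanov S.K., The voting as a way to increase the decision reliability, Journal of the Franklin Institute, 336(2) (1999) 361–378.
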